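\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sdiam}{\mathrm{sdiam}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Two Field Thresholds for Quadratic Gibbs Measures\\ with Small Submatrices}
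\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Ising models on $n$ spins whose interaction matrix has off-diagonal part of norm at most $L$, and whose principal submatrices of size at most $\delta n$ have norm at most $\kappa$. For $\kappa=1/5$, Bandeira, El Alaoui and R\"odder proved that a large constant external field makes Glauber dynamics mix in polynomial time. We determine how far this can be improved. The conclusion fails at every field if $\kappa>1/2$ and $L\ge2$. For fixed $\kappa<1/2$ and $L\geq 2$, as $\delta\to0$, the worst-case mixing time drops from exponential to polynomial at the field $(1+o(1))L\sqrt{2\kappa/\delta}$, and we compute the limiting worst-case spectral gap.

General algorithms have a different threshold. For fixed $L\ge50$ and small $\delta$, sampling passes from NP-hard to polynomial time at a field of order $L\sqrt{\kappa/\delta}\,(\log\frac1\kappa)^{-1/4}$, up to universal constants. The hard instances are built from the Gaussian noise operator with an imaginary parameter.
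\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A symmetric matrix $J\in\RR^{n\times n}$ and a vector $h\in\RR^n$ define the quadratic Gibbs measure
\begin{equation}\label{eq:gibbs}
\nu_{J,h}(x)\propto\exp\Big(\frac12x^\top Jx+h^\top x\Big),\qquad x\in\{\pm1\}^n.
\end{equation}
We ask how strong a uniform field $h=\theta\one$ must be before this measure becomes easy to sample, either by Glauber dynamics or by any other algorithm.

When only the spectral diameter of $J$ is constrained, the two notions of ``easy'' agree. Glauber dynamics mixes rapidly for all $h$ if the diameter is less than $1$~\cite{EKZ}. Beyond $1$ it is slow on the Curie--Weiss model (see~\cite{LLP}), and sampling is NP-hard. The latter was conjectured by Kunisky~\cite{Kun} and proved by Galanis, Kalavasis and Kandiros~\cite{GKK}.

Bandeira, El Alaoui and R\"odder~\cite{BER} showed that, in a strong field, only small submatrices need to be at high temperature. If $\|J_{S,S}\|\le1/5$ whenever $|S|\le\delta n$, they obtain polynomial mixing at a field of order $\|J\|/\delta$, and they remark that their argument can be refined to $\|J\|/\sqrt\delta$. This covers the Sherrington--Kirkpatrick (SK) model at every temperature. Paliy and Sohn~\cite{PS} proved Poincar\'e and modified log-Sobolev inequalities of optimal order in $n$ under drift conditions, when small submatrices have spectral diameter below $1/4$ in the normalization~\eqref{eq:gibbs}. For SK, they and Kumar, Sarkar, Tian and Zhu~\cite{KSTZ} reach fields within a constant factor of the Almeida--Thouless line.

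These results give sufficient conditions, and we know of no earlier result on how much field the small-submatrix hypothesis requires. We construct examples that answer this for small $\delta$, and prove upper bounds that match them. Our results concern the worst case over the class, and make no new claim about SK.

\textbf{Organization of the Paper:}
The statements are in Section~\ref{sec:results}, an outline is in Section~\ref{sec:strategy}, and conventions are in Section~\ref{sec:notation}. Section~\ref{sec:examples} builds the examples. Section~\ref{sec:proofs} proves a localization estimate and then the two theorems. Section~\ref{sec:open} lists what remains open.

\subsection{Main Results}\label{sec:results}

Write $J^\circ$ for $J$ with its diagonal set to zero, and define
\[
\cJ_n(\kappa,\delta,L)=\Big\{J=J^\top\in\RR^{n\times n}:\ \|J^\circ\|\le L,\ \max_{|S|\le\delta n}\|J_{S,S}\|\le\kappa\Big\},
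\qquad B=\frac{2\kappa}{\delta}.
\]
For $n\ge1/\delta$, the norms of $J$ and $J^\circ$ differ by at most $\kappa$. Let $\gap(\nu)$ be the spectral gap of Glauber dynamics with each spin updated at rate one, and put
\[
g_n(\theta)=\inf_{J\in\cJ_n(\kappa,\delta,L)}\gap(\nu_{J,\theta\one}).
\]
The parameters $\kappa,\delta,L,\theta$ do not depend on $n$. A gap bounded away from zero then gives mixing in $O(n^2)$ single-spin updates from every start, and an exponentially small gap gives an exponentially large mixing time.

\begin{theorem}\label{thm:glauber}
Fix $\kappa\in(0,\frac12)$ and $\eps\in(0,1)$. There is $\delta_0=\delta_0(\kappa,\eps)>0$ such that, for $\delta\le\delta_0$, $L\ge2$ and $\theta>0$, the following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $\theta^2/L^2+\theta\le(1-\eps)B$, then $g_n(\theta)\le e^{-\Omega(n)}$.
\item[(b)] If $\max\{\theta^2/L^2,\theta\}\ge(1+\eps)B$, then $g_n(\theta)\ge c(\kappa,\eps)>0$.
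\item[(c)] If $\delta L^2\le\delta_0$, then
\[
\Big|\,g_n(\theta)-\Big(1-\max\Big\{2\kappa,\frac{2\kappa L^2}{\delta\theta^2}\Big\}\Big)_+\Big|\le\eps .
\]
\end{enumerate}
If instead $\kappa>\frac12$, then $g_n(\theta)\le e^{-\Omega(n)}$ for every $\delta\in(0,1)$, $L\ge2$ and $\theta\ge0$.
\end{theorem}

So the constant $1/5$ of~\cite{BER} can be raised to anything below $1/2$, and to nothing above it. As $\delta\to0$ with $\kappa<1/2$ fixed, the critical field is
\[
(1+o(1))\,L\sqrt{2\kappa/\delta}\quad\text{if }\delta L^2\to0,
\qquad
(1+o(1))\,2\kappa/\delta\quad\text{if }\delta L^2\to\infty .
\]
For every $L\ge2$ it is between $0.61$ and $1+o(1)$ times $\min\{L\sqrt B,B\}$. In the first regime the order $\|J\|/\sqrt\delta$ from~\cite{BER} is optimal. The second shows that no bound on $\|J\|$ is needed once $\theta\ge(1+o(1))2\kappa/\delta$.

The next theorem locates the threshold for arbitrary algorithms up to universal constants.

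\begin{theorem}\label{thm:comp}
There are universal constants $c,C>0$ with the following property. Let $\kappa\in(0,\frac12)$, let $\delta$ be sufficiently small in terms of $\kappa$, let $L\ge50$, and set
\[
\theta_*=\min\Big\{\frac{L\sqrt B}{(\log(1/\kappa))^{1/4}},\ B\Big\}.
\]
\begin{enumerate}
\item[(a)] If $0\le\theta\le c\theta_*$, then no randomized polynomial-time algorithm samples $\nu_{J,\theta\one}$ to total variation distance $1/4$ for all $n$ and $J\in\cJ_n(\kappa,\delta,L)$, unless $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] If $\theta\ge C\theta_*$, then there is an algorithm that samples $\nu_{J,\theta\one}$ to total variation distance $\eps$, for all $J\in\cJ_n(\kappa,\delta,L)$, in time polynomial in $n$ and $1/\eps$. The polynomial depends on $\kappa,\delta,L,\theta$.
\end{enumerate}
\end{theorem}

Combining Theorem~\ref{thm:glauber}(a) with Theorem~\ref{thm:comp}(b) shows that, unlike under the spectral diameter condition, Glauber dynamics is not an optimal sampler here.

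\begin{corollary}
Let $\kappa$ be below a sufficiently small universal constant, let $L\ge50$, and let $\delta$ be small in terms of $\kappa$ and $L$. For every $\theta$ in the nonempty interval
\[
CL\sqrt B\,(\log(1/\kappa))^{-1/4}\le\theta\le\tfrac12L\sqrt B,
\]
the class $\cJ_n(\kappa,\delta,L)$ has a polynomial-time sampler, while Glauber dynamics needs exponential time on some of its members.
\end{corollary}

\subsection{Proof Strategy}\label{sec:strategy}

In all our examples, most spins serve only to cancel the field on a core of $sn$ spins. This costs about $\theta\sqrt s$ in operator norm, so $s\approx L^2/\theta^2$ is affordable. The hypothesis on submatrices then sees only a fraction $t=\delta/s$ of the core.

A Curie--Weiss core at inverse temperature $\beta$, with a suitable diagonal, has submatrix norms $\beta t/2$. This gives the threshold for Glauber dynamics. A computationally hard core needs many eigenvalues of order one. We show that this forces submatrix norms of order $t\sqrt{\log(1/t)}$ (Lemma~\ref{lem:outliers}), and we attain that order with Beckner's complex hypercontractive inequality (Lemma~\ref{lem:amplifier}). Solving $t\sqrt{\log(1/t)}\asymp\kappa$ produces the fourth root in Theorem~\ref{thm:comp}.

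To match the first example we must discard the spins outside the core with almost no loss in the gap. The two-replica argument of~\cite{BER} doubles the interaction, so we argue differently. Proposition~\ref{prop:freeze} uses a version of field dynamics~\cite{CFYZ}, or negative-fields localization~\cite{CE}, that tests only spins which are currently very likely to be positive. Covariances along the way are controlled by a backward induction in the spirit of trickle-down~\cite{AKV}, and exceptional paths by a magnetization drift. Such a drift is also central to~\cite{PS}. The sampler of Theorem~\ref{thm:comp}(b) combines this estimate with the treatment of low-rank interactions by Koehler, Lee and Risteski~\cite{KLR}.

\subsection{Notation and Definitions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sdiam=\lambda_{\max}-\lambda_{\min}$. The local fields of $\nu_{J,h}$ are $\ell(x)=h+J^\circ x$. For a measure $\mu$ on the cube,
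\begin{equation}\label{eq:dirichlet}
\cE_\mu(f)=\sum_j\EE_\mu\Var_\mu(f\mid x_{-j})
=\sum_{\text{edges }\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}\,(f(x)-f(y))^2
\end{equation}
and $\gap(\mu)=\inf_f\cE_\mu(f)/\Var_\mu(f)$. A point mass has infinite gap. The last expression in~\eqref{eq:dirichlet} is concave in $\mu$. We describe algorithms in real arithmetic. All our estimates have enough slack to allow rounding to inverse polynomial accuracy.

We use three published results.
\begin{itemize}
\item \emph{Eldan--Koehler--Zeitouni}~\cite{EKZ}. For all $J$ and $h$, $\gap(\nu_{J,h})\ge1-\sdiam(J)$. The diagonal of $J$ may first be changed at will, since it does not affect $\nu_{J,h}$.
\item \emph{Beckner}~\cite{Bec}. Let $P_k$ be the projection onto Hermite polynomials of degree $k$ for the standard Gaussian measure on $\RR^d$. For $p\in(1,2]$ and $p'=p/(p-1)$, the operator $\sum_k(i\sqrt{p-1})^kP_k$ is a contraction from $L^p$ to $L^{p'}$.
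\item \emph{H\aa stad}~\cite{Has}. It is NP-hard to approximate Max-Cut within any ratio greater than $16/17$. We allow multiple edges.
\end{itemize}

\section{Screened Cores}\label{sec:examples}

\subsection{Cancelling the Field on a Small Set}

Throughout, $\gamma=\theta/\tanh\theta$, with $\gamma=1$ at $\theta=0$. Thus $\gamma\le\theta+1$. The first lemma places any model, at essentially zero field, inside a larger model with field $\theta$.

\begin{lemma}\label{lem:screen}
Let $K$ be a symmetric $m\times m$ matrix, let $s=m/n\le1/20$, and put
\[
J=\begin{pmatrix}K&0\\0&0\end{pmatrix}+X,\qquad
X=-\frac{\gamma}{n-m}\begin{pmatrix}0&\one\one^\top\\\one\one^\top&0\end{pmatrix}.
\]
Then $\|X\|=\gamma\sqrt{s/(1-s)}$, and $\|X_{S,S}\|\le\frac{\gamma\delta}{2(1-s)}$ for $|S|\le\delta n$. Under $\nu_{J,\theta\one}$, the first $m$ spins have law proportional to
\[
\exp\Big(\frac12x^\top Kx+E(\one^\top x)\Big),\qquad\text{where } 0\le E(M)\le5M^2/n .
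\]
\end{lemma}

\begin{proof}
The norm bounds hold because an $a\times b$ matrix of ones has norm $\sqrt{ab}\le(a+b)/2$. Let $M=\one^\top x$ and $y=\gamma M/(n-m)$, so that $\theta M=(n-m)y\tanh\theta$. Summing over the last $n-m$ spins gives the stated form with
\[
E(M)=(n-m)\big[\log\cosh(\theta-y)-\log\cosh\theta+y\tanh\theta\big].
\]
This is nonnegative by convexity. Since $|y|\le(\theta+1)/4$, the second derivative of $\log\cosh$ between $\theta$ and $\theta-y$ is at most $4e^{-2\theta+2|y|}\le4e^{1/2-3\theta/2}\le8/(\theta+1)^2$. Hence $E(M)\le4M^2/(n-m)\le5M^2/n$.
\end{proof}

We first take a Curie--Weiss core whose order parameter is orthogonal to $\one$.

\begin{lemma}\label{lem:cw}
Let $L\ge2$, $s\in(0,\frac1{20})$ and $\beta\in(0,2)$. Suppose that $\gamma\sqrt{s/(1-s)}<L$ and that
\begin{equation}\label{eq:cw}
\frac\beta s+\frac\gamma{1-s}<B\qquad\text{or}\qquad\frac\beta2+\gamma\sqrt{\frac s{1-s}}<\kappa .
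\end{equation}
If $\beta>1$, then $g_n(\theta)\le e^{-\Omega(n)}$. If $\beta<1$, then $g_n(\theta)\le(1-\beta)/\sqrt{1-10s}+o(1)$.
\end{lemma}

\begin{proof}
Let $m=2\lfloor sn/2\rfloor$ and let $\sigma\in\{\pm1\}^m$ have zero sum. Apply Lemma~\ref{lem:screen} to $K=\frac\beta m\sigma\sigma^\top-\lambda\Id$, with $\lambda=\beta\delta/(2s)$ in the first case of~\eqref{eq:cw} and $\lambda=\beta/2$ in the second. Principal submatrices of $K$ of size at most $\delta n$ have norm at most $\lambda+o(1)$. Since $\sigma\perp\one$, we have $\|J^\circ\|\le\max\{\beta,\|X\|\}+\beta/m$. So $J\in\cJ_n(\kappa,\delta,L)$ for large $n$.

For $x$ on the core, put $u=\sigma^\top x/\sqrt m$ and $w=\one^\top x/\sqrt m$. Let $\EE_0$ denote the uniform average. The core has an unnormalized density between $e^{\beta u^2/2}$ and $e^{\beta u^2/2+5sw^2}$. Exchanging its two halves shows that $u$ has a symmetric law. Integrating $\EE_0e^{au+bw}\le e^{(a^2+b^2)/2}$ over independent Gaussian $a$ and $b$ gives
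\begin{equation}\label{eq:subg}
\EE_0e^{\beta'u^2/2+5sw^2}\le\big((1-\beta')(1-10s)\big)^{-1/2},\qquad0\le\beta'<1.
\end{equation}

If $\beta>1$, Stirling's formula gives $\EE_0e^{\beta u^2/2}\ge e^{\Omega(n)}$. With~\eqref{eq:subg} at $\beta'=0$, this gives $\PP(u=0)\le e^{-\Omega(n)}$. As $m$ is even, $f=\operatorname{sign}(u)$ changes only along edges that meet $\{u=0\}$. Therefore $\cE(f)\le n\PP(u=0)$, while $\Var(f)=1-\PP(u=0)$.

If $\beta<1$, the central limit theorem gives $\liminf\EE_0u^2e^{\beta u^2/2}\ge(1-\beta)^{-3/2}$. By~\eqref{eq:subg}, $\Var(u)\ge\sqrt{1-10s}/(1-\beta)-o(1)$, while $\cE(u)\le1$.
\end{proof}

\subsection{Cores with Many Large Eigenvalues}

A rank-one core cannot encode a hard problem. Cores of high rank necessarily have larger submatrices.

\begin{lemma}\label{lem:outliers}
Let $M$ be a symmetric $m\times m$ matrix, let $k$ divide $m$, and let $t=k/m\le1/2$. Suppose that $\|M_{S,T}\|\le\rho$ whenever $|S|,|T|\le k$. Then fewer than $1/t$ eigenvalues of $M$ exceed $C_1\rho/(t\sqrt{\log(1/t)})$ in absolute value, where $C_1$ is universal.
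\end{lemma}

\begin{proof}
Let $V$ be spanned by the eigenvectors whose eigenvalues have modulus at least $\lambda>0$, and suppose that $r=\dim V\ge1/t$. Each $v\in V$ equals $Mw$ with $|w|\le|v|/\lambda$. Cutting $w$ into $1/t$ blocks of size $k$ gives $|v_S|^2\le\chi|v|^2$ for $|S|\le k$, where $\chi=\rho^2/(t\lambda^2)$. Hence, for every $S$,
\[
|v_S|^2\le\chi\,(1+|S|/k)\,|v|^2 .
\]
Take $v$ standard Gaussian in $V$. Write $v_i=\sigma_i\langle e_i',v\rangle$ with unit vectors $e_i'\in V$, so that $\sum_i\sigma_i^2=r$. For a standard normal $Z$, choose $z$ with $\PP(|Z|\ge z)=t$, and let $q=\EE[Z^2;|Z|\ge z]\le1$. Take $S=\{i:|\langle e_i',v\rangle|\ge z\}$. Then $\EE|v_S|^2=qr$ and
\[
\EE\big[|S|\,|v|^2\big]/k=r-1+q/t\le2r .
\]
So $q\le3\chi$. Since $q\ge z^2t$, and $z^2$ is at least a universal multiple of $\log(1/t)$, this bounds $\lambda$ as claimed.
\end{proof}

We now construct a core with submatrices of this order. Its law is rotation invariant in $d$ dimensions and it is spontaneously magnetized. As a result, its free energy responds linearly to the length of a weak applied field.

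\begin{lemma}\label{lem:amplifier}
Fix $t\in(0,e^{-20})$. There is an integer $D=D(t)$ such that, for $m\ge d^D$, one can sample in time polynomial in $m$ a symmetric $m\times m$ matrix $G$ and a linear map $v:\RR^m\to\RR^d$ with the following properties, with probability $1-o(1)$ as $d\to\infty$.
\begin{enumerate}
\item[(i)] $\|G\|\le2$, $|v(x)|^2\le2|x|^2/m$ for all $x$, and $\|G_{T,T}\|\le17t\sqrt{\log(1/t)}$ for $|T|\le tm$.
\item[(ii)] The function $F(u)=\frac1m\log\sum_{x\in\{\pm1\}^m}\exp\big(5x^\top Gx+m\langle u,v(x)\rangle\big)$ satisfies
\[
F(u)-F(u')\ge\tfrac14(|u|-|u'|)-o(1)\qquad\text{uniformly over }|u'|\le|u|\le1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=(\log(1/t))^{-1/2}$, so $y^2\le1/20$, and fix $k_0$ with $y^{k_0}\le t$. Let $\cP$ be the space of polynomials on $\RR^d$ of degree at most $k_0$, with the Gaussian inner product. Set
\[
\cK=\sum_{k\le k_0,\ k\text{ odd}}(-y^2)^{(k-1)/2}P_k .
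\]
This is $y^{-1}\operatorname{Im}\sum_k(iy)^kP_k$ truncated at degree $k_0$. Its kernel $\cK(\omega,\omega')$ is a polynomial, and is unchanged when both arguments undergo the same rotation. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_m\in\RR^d$ conditioned on $|\omega_j|\le d$, and put
\[
G_{jl}=\frac1m\cK(\omega_j,\omega_l),\qquad v(x)=\frac1m\sum_jx_j\omega_j .
\]
Exponents written $O(1)$ below depend only on $t$.

\emph{Proof of (i).} The dimension of $\cP$ is $d^{O(1)}$, and its unit vectors are bounded by $d^{O(1)}$ on $\{|\omega|\le d\}$. The conditioning increases the mean of a nonnegative function by a factor of at most $1+o(1)$. By Hoeffding's inequality and a net, for large $D$ and with probability $1-o(1)$,
\begin{equation}\label{eq:lln}
\frac1m\sum_j\big(q(\omega_j)^2-\tau\big)_+\le\EE(q^2-\tau)_++t
\end{equation}
for all unit $q\in\cP$ and $\tau\in[0,1/t]$. The expectation on the right is Gaussian. At $\tau=0$, this says that the map $q\mapsto(q(\omega_j))_j/\sqrt m$ has squared norm at most $2$. The first two bounds in (i) follow. Since $P_1$ has kernel $\langle\omega,\omega'\rangle$ and $\|\cK-P_1\|\le y^2$, we also get
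\begin{equation}\label{eq:linearpart}
\big|x^\top Gx-m|v(x)|^2\big|\le m/10,\qquad x\in\{\pm1\}^m.
\end{equation}

For $q\in L^2$, define a norm by
\[
\|q\|_*^2=\sup_{\PP(A)\le t}\EE[q^2;A]=\min_{\tau\ge0}\big\{t\tau+\EE(q^2-\tau)_+\big\}.
\]
For unit $q$ this lies in $[t,1]$, so the minimizer is at most $1/t$. If $|T|\le tm$, then~\eqref{eq:lln} at that minimizer gives $\frac1m\sum_{j\in T}q(\omega_j)^2\le2\|q\|_*^2$ for all $q\in\cP$.

Let $a\in\RR^m$ be a unit vector supported on $T$. The functional $q\mapsto m^{-1/2}\sum_ja_jq(\omega_j)$ on $\cP$ is bounded by $\sqrt2\|q\|_*$. By Hahn--Banach, it is represented by some $f\in L^2$ with $|\langle f,q\rangle|\le\sqrt2\|q\|_*$ for all $q\in L^2$. In particular $a^\top Ga=\langle f,\cK f\rangle$. Let $p=1+y^2$. H\"older's inequality gives $\|q\|_*\le\min\{\|q\|_2,\,t^{1/2-1/p'}\|q\|_{p'}\}$, so by duality
\[
\|f\|_2^2\le2,\qquad\|f\|_p^2\le2t^{1-2/p'}\le2t^{1-2y^2}=2e^2t .
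\]
Apply Beckner's inequality to the untruncated operator, and the $L^2$ bound to the degrees above $k_0$. This gives
\[
|a^\top Ga|\le y^{-1}\|f\|_p^2+y^{k_0}\|f\|_2^2\le17t/y .
\]

\emph{Proof of (ii).} By rotation invariance, $\EE F(u)=\Phi(|u|)$ for a convex function $\Phi$. For $|u|\le1$, replacing one $\omega_j$ changes $F(u)$ by at most $d^{O(1)}/m$. Also, $F$ is $d$-Lipschitz. For large $D$, McDiarmid's inequality and a net give $\sup_{|u|\le1}|F(u)-\Phi(|u|)|\le1/d$ with probability $1-o(1)$.

The configuration $x_j=\operatorname{sign}(\omega_{j,1})$ has $|v(x)|^2\ge2/\pi-o(1)\ge0.6$ with probability $1-o(1)$. By~\eqref{eq:linearpart}, its weight at $u=0$ is at least $e^{2.5m}$. The configurations with $|v(x)|\le1/2$ have total weight at most $2^me^{1.75m}<e^{2.5m}$. So at least half of the mass has $|v(x)|>1/2$.

The unit sphere has a $\frac12$-net of size at most $5^d$. Hence, for some unit vector $e$, the event $\langle e,v(x)\rangle\ge1/4$ has mass at least $5^{-d}/2$. This gives $F(re)\ge F(0)+r/4-o(1)$, and so $\Phi(r)\ge\Phi(0)+r/4-o(1)$, uniformly over $r\in[0,1]$. By convexity, for $0\le r'<r\le1$,
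\[
\Phi(r)-\Phi(r')\ge(1-r'/r)\big(\Phi(r)-\Phi(0)\big)\ge(r-r')/4-o(1).\qedhere
\]
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Freezing the Spins outside a Core}

The following estimate gives the upper bounds in both theorems. Its loss is additive and does not involve $\|J\|$.

\begin{proposition}\label{prop:freeze}
Let $C_0=15000$. Let $g,\alpha,\zeta\in(0,1)$ satisfy $\zeta\le g\alpha/C_0$, let $a\ge C_0\log(1/\zeta)$, and let $n\ge n_0(g,\alpha,\zeta)$. Fix $A\subseteq[n]$ and put $N(x)=\#\{j\notin A:x_j=-1\}$. Suppose that
\begin{enumerate}
\item[(i)] $\gap(\nu_{J_{U,U},h'})\ge g$ for every $U\supseteq A$ with $|U\setminus A|\le\alpha n$ and every $h'\in\RR^U$;
\item[(ii)] $\#\{j\notin A:\ell_j(x)<a\}\le N(x)/2+\zeta n$ for every $x\in\{\pm1\}^n$.
\end{enumerate}
Then $\gap(\nu_{J,h})\ge g-C_0\zeta/(2\alpha)\ge g/2$.
\end{proposition}

\begin{proof}
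Let $\xi_j=(1-x_j)/2$ and $m_i=(39/40)^in$. Let $I\le1+40\log(1/\alpha)$ be the first index with $m_I\le\alpha n$. A \emph{state} is a probability measure
\[
\mu(x)\propto\nu_{J,h}(x)\prod_{j\notin U}(1-\xi_j)\prod_{j\in U\setminus A}2^{d_j\xi_j},\qquad U\supseteq A,\quad d_j\in\{0,\dots,I\}.
\]
Its \emph{size} is $|U\setminus A|$. Let $\cC_i$ consist of the states of size at most $m_i$ with all $d_j\le i$. Then $\nu_{J,h}\in\cC_0$, and by (i) every state in $\cC_I$ has gap at least $g$. We induct downward on $i$.

\emph{Step 1: drift.} For a state $\mu$, let $p_j=\mu(\xi_j=1\mid x_{-j})$. If $j\notin A$ and $\ell_j(x)\ge a$, then $p_j\le2^Ie^{-2a}\le\zeta$. So (ii) gives $\sum_{j\notin A}p_j\le N/2+2\zeta n$, that is,
\[
N\le4\zeta n+2\sum_{j\notin A}(\xi_j-p_j).
\]
Let $f_\pm$ be the values of a function $f$ at $x_j=\pm1$. We have $p_j(1-p_j)(f_-+f_+)^2\le p_jf_-^2+(1-p_j)f_+^2$. By Cauchy--Schwarz,
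\[
\EE_\mu[f^2(\xi_j-p_j)]=\EE_\mu\big[p_j(1-p_j)(f_-^2-f_+^2)\big]\le\big(\EE_\mu\Var(f\mid x_{-j})\cdot\EE_\mu f^2\big)^{1/2}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:drift}
\EE_\mu[f^2N]\le4\zeta n\,\EE_\mu f^2+2\big(n\,\cE_\mu(f)\,\EE_\mu f^2\big)^{1/2}.
\end{equation}
In particular, $\EE_\mu N\le4\zeta n$ for every state.

\emph{Step 2: a round of tests.} Let $i<I$, and assume that all states in $\cC_{i+1}$ have gap at least $g'\in[g/2,1]$. Let $\mu_0\in\cC_i$ have size $m$. We may assume $m>m_{i+1}\ge\alpha n/2$, since otherwise $\mu_0\in\cC_{i+1}$. Put
\[
k=\lceil m/4\rceil,\qquad z=\zeta n/m\le4g'/C_0 .
\]
We will show that $\gap(\mu_0)\ge g'-181z$.

Draw $X\sim\mu_0$ and perform $k$ tests. Let $\mu_t$ be the law of $X$ given the sites and outcomes of the first $t$ tests, and let $\EE_t$ be the corresponding conditional expectation. Write $q_j=\EE_{\mu_t}\xi_j$. Among the untested sites of $U\setminus A$, let $H_t$ consist of $k$ sites with the smallest $q_j$, with ties broken by index. The next test picks $j\in H_t$ uniformly. It succeeds with probability $1/2$ if $X_j=1$, and it fails in all other cases. A success removes $j$ from $U$, and a failure raises $d_j$ by one. So every $\mu_t$ is a state with all $d_j\le i+1$. By Step 1,
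\[
q_j\le\frac{4\zeta n}{m-2k}\le12z\qquad(j\in H_t).
\]

Testing $j$ reduces the variance of a function $f$, on average, by $\Cov_{\mu_t}(f,\xi_j)^2/(1-q_j^2)$. Let $\Sigma_t=\Cov_{\mu_t}(\xi)$. Since $\sum_{j\in H_t}\Cov_{\mu_t}(f,\xi_j)^2\le\|(\Sigma_t)_{H_t,H_t}\|\Var_{\mu_t}f$, we obtain
\begin{equation}\label{eq:step}
\EE_t\Var_{\mu_{t+1}}f\ge(1-\lambda_t)\Var_{\mu_t}f,\qquad
\lambda_t:=\frac2k\|(\Sigma_t)_{H_t,H_t}\|\le24z .
\end{equation}
The last inequality bounds the norm by the trace.

Let $F_t$ count the failures among the first $t$ tests, and set
\[
Y_t=2^{F_t-0.9k}\,(1.8)^{k-t}.
\]
A test fails with conditional probability at most $0.6$, so $\EE_tY_{t+1}\le\frac89Y_t$. Since $1.8<2^{0.9}$, we have $Y_0=e^{-\Omega(n)}$. If $Y_k<1$, then more than $m/40$ tests succeeded, and so $\mu_k\in\cC_{i+1}$.

\emph{Step 3: covariances.} Let $Q_t=\operatorname{diag}(\EE_{\mu_t}\xi)$, which is a martingale, and let $c_t=(1+\frac1{2k})^{k-t}/g'\le2/g'$. We claim that, along every history,
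\begin{equation}\label{eq:cov}
\Sigma_t\preceq c_tQ_t+nY_t\,\Id .
\end{equation}
At $t=k$ this is trivial if $Y_k\ge1$. Otherwise it follows from $\gap(\mu_k)\ge g'$, applied to linear functions. Assume~\eqref{eq:cov} at time $t+1$. Applying~\eqref{eq:step} to linear functions gives
\begin{equation}\label{eq:back}
\Sigma_t\preceq(1+2\lambda_t)\big(c_{t+1}Q_t+\tfrac89nY_t\,\Id\big).
\end{equation}
Restricting to $H_t$ and using $1+2\lambda_t\le2$, we find
\begin{equation}\label{eq:lambda}
\lambda_t\le\frac{96z/g'+4nY_t}{k}.
\end{equation}
In~\eqref{eq:back}, use~\eqref{eq:lambda} on the first term and $\lambda_t\le24z$ on the second. As $Q_t\preceq\Id$,
\[
\Sigma_t\preceq c_{t+1}\Big(1+\frac{192z}{g'k}\Big)Q_t+\Big(\frac{16}{g'k}+\frac89(1+48z)\Big)nY_t\,\Id .
\]
For large $n$ this implies~\eqref{eq:cov} at time $t$. So~\eqref{eq:cov} and~\eqref{eq:lambda} hold at all times $t<k$.

\emph{Step 4: the gap.} Let $f$ have mean zero and variance one under $\mu_0$. We may assume $\cE_{\mu_0}(f)\le1$. Let $\tau$ be the first time that $Y_t>n^{-2}$, or $k$ if there is no such time. Put $\cB=\{Y_\tau>n^{-2}\}$. For $t<\tau$, \eqref{eq:lambda} gives $\lambda_t\le100z/(g'k)$. By~\eqref{eq:step},
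\[
\EE\Var_{\mu_\tau}f\ge1-100z/g' .
\]

Condition on $X=x$, where $N(x)\le k/5$. Every $H_t$ then has at least $4k/5$ positive spins, so each test still fails with probability at most $0.6$. Thus $Y_t$ is still a supermartingale, and $\PP(\cB\mid X=x)\le n^2Y_0$. For the remaining $x$ we use~\eqref{eq:drift}:
\[
\EE[\Var_{\mu_\tau}f;\cB]\le\EE[f(X)^2;\cB]\le n^2Y_0+\frac5k\big(4\zeta n+2\sqrt n\big)\le81z .
\]
Outside $\cB$ we have $\mu_\tau\in\cC_{i+1}$. Concavity of~\eqref{eq:dirichlet} gives $\EE\,\cE_{\mu_\tau}(f)\le\cE_{\mu_0}(f)$. Hence
\[
1-100z/g'\le\cE_{\mu_0}(f)/g'+81z,
\]
and so $\gap(\mu_0)\ge g'-181z$.

The total loss over all rounds is at most $\sum_{i<I}181\zeta n/m_{i+1}\le7500\,\zeta/\alpha\le g/2$. This also justifies the assumption $g'\ge g/2$ at each stage.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glauber}}

We first extend the small-submatrix bound to larger sets. The second part of the next lemma is a standard averaging argument for locally positive semidefinite matrices; see, for example,~\cite{BDMS}.

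\begin{lemma}\label{lem:extend}
Let $J\in\cJ_n(\kappa,\delta,L)$ and $k=\lfloor\delta n/2\rfloor\ge1$. For all $S,T\subseteq[n]$,
\begin{equation}\label{eq:blocks}
\|J^\circ_{S,T}\|\le2\kappa\sqrt{\lceil|S|/k\rceil\,\lceil|T|/k\rceil}.
\end{equation}
Uniformly over $U\subseteq[n]$ and $h'$, we have $\gap(\nu_{J_{U,U},h'})\ge1-\max\{2\kappa,B|U|/n\}-o(1)$.
\end{lemma}

\begin{proof}
If $|S|,|T|\le k$, then $J^\circ_{S,T}$ is a block of a principal submatrix of $J^\circ$ of size at most $\delta n$, so its norm is at most $2\kappa$. Partitioning $S$ and $T$ gives~\eqref{eq:blocks}.

Let $r=\lfloor\delta n\rfloor$ and $u=|U|$. If $u\le r$, then $\sdiam(J_{U,U})\le2\kappa$. Otherwise, average the inequalities $-\kappa\Id_T\preceq J_{T,T}\preceq\kappa\Id_T$, padded with zeros, over all $r$-subsets $T$ of $U$. This gives
\[
\Big\|(J-J^\circ)_{U,U}+\frac{r-1}{u-1}J^\circ_{U,U}\Big\|\le\kappa .
\]
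So, after a change of diagonal, $J_{U,U}$ has spectral diameter at most $2\kappa\frac{u-1}{r-1}=Bu/n+o(1)$. In both cases we conclude by~\cite{EKZ}.
\end{proof}

We will check hypothesis (ii) of Proposition~\ref{prop:freeze} through the following consequence of $\ell(\one)-\ell(x)=J^\circ(\one-x)$. If $A\supseteq\{j:\ell_j(\one)<2a\}$, then
\begin{equation}\label{eq:soft}
\#\{j\notin A:\ell_j(x)<a\}\le\frac{|J^\circ(\one-x)|^2}{a^2}\le\frac{4L^2}{a^2}\big(N(x)+|A|\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}]
Put $b=BL^2/\theta^2$. Taking $\delta_0$ small makes $B$ as large as we wish.

\emph{Fast mixing when $b<1$.} Fix $\eta\in(0,\frac12)$. We show that, for $\delta$ small in terms of $\kappa$ and $\eta$,
\begin{equation}\label{eq:lowergap}
g_n(\theta)\ge1-\max\{2\kappa,b\}-9\eta .
\end{equation}
Set $g=1-\max\{2\kappa,b\}-8\eta$. We may assume $g\ge\eta$. Let $a=\eta\theta/2\ge\eta\sqrt B$ and $A=\{j:\ell_j(\one)<2a\}$. Since $|J^\circ\one|^2\le L^2n$,
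\[
|A|\le\frac{L^2n}{(1-\eta)^2\theta^2}\le(b+6\eta)\frac nB\le\frac{4n}B .
\]
By Lemma~\ref{lem:extend}, hypothesis (i) of Proposition~\ref{prop:freeze} holds with $\alpha=\eta/B$. Since $4L^2/a^2\le16/(\eta^2B)$, \eqref{eq:soft} gives (ii) with $\zeta=64/(\eta B)^2$ when $B$ is large. As $B\to\infty$, we have $\zeta/\alpha\to0$ and $a/\log(1/\zeta)\to\infty$. This proves~\eqref{eq:lowergap}. It gives part (b) when $\theta^2/L^2\ge(1+\eps)B$. It also gives the lower bound in (c), which is trivial for $b\ge1$.

\emph{Fast mixing when $\theta\ge(1+\eps)B$.} Let $k=\lfloor\delta n/2\rfloor$ and $|S|=k$. Split the complement of $S$ into at most $n/k$ sets $T$ of size at most $k$. Each has $\|J_{S,T}\|\le\kappa$. So, for every $x$ and large $n$,
\[
\frac1k\Big|\sum_{j\in S}(J^\circ x)_j\Big|\le2\kappa+\frac{\kappa n}k\le B+1 .
\]
Take $a=\eps B/4$, so that $\theta-2a\ge B+1$. Then every $x$ has fewer than $k$ sites with $\ell_j(x)<2a$. In particular $A=\{j:\ell_j(\one)<2a\}$ has fewer than $k$ elements, and (i) holds with $\alpha=\delta/2$ and $g=1-2\kappa$.

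The same count gives (ii) when $N(x)\ge2k$. Otherwise $x$ has fewer than $3k$ negative spins, and~\eqref{eq:blocks} gives $|J^\circ(\one-x)|^2\le(9/\delta)\cdot12k\le54n$. By the first inequality in~\eqref{eq:soft}, (ii) holds with $\zeta=54/a^2$, which has order $\delta^2$. Proposition~\ref{prop:freeze} gives $g_n(\theta)\ge(1-2\kappa)/2$. This completes (b).

\emph{Part (a).} Define $s$ by $1/s=\theta^2/L^2+\eps B/2$, and let $\beta=1+\eps/4$. Then $\eps B/2\le1/s\le B$. For large $B$,
\[
\frac{\gamma^2}{L^2}\le\frac{\theta^2}{L^2}+\sqrt B+1<\frac1s-1,
\qquad
\frac\beta s+\frac\gamma{1-s}\le\frac{\theta^2}{L^2}+\frac{3\eps B}4+\theta+\frac9\eps<B .
\]
So Lemma~\ref{lem:cw} applies.

\emph{The upper bound in (c).} Let $\eta=\eps/20$. Take $\beta=2\kappa(1-\eta)$, and take $s$ small enough for the second case of~\eqref{eq:cw}. For small $s$, Lemma~\ref{lem:cw} gives $g_n(\theta)\le1-2\kappa+\eps$. This suffices if $b\le2\kappa$.

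If $b>2\kappa$, put $b'=\min\{b,1\}$, $s=(1-\eta)b'/B$ and $\beta=(1-2\eta)b'$. Then $\beta/s\le(1-\eta)B$. Also $\theta\le L/\sqrt\delta\le\sqrt{\delta_0}/\delta$, so $\gamma/(1-s)<\eta B$ for small $\delta_0$. Finally,
\[
\gamma\sqrt{\frac s{1-s}}\le\frac{L\sqrt{1-\eta}+\sqrt s}{\sqrt{1-s}}<L .
\]
Lemma~\ref{lem:cw} gives $g_n(\theta)\le1-b'+\eps$.

\emph{The case $\kappa>\frac12$.} Choose $1<\beta<\min\{2\kappa,2\}$. For small enough $s$, the second case of~\eqref{eq:cw} and the norm condition both hold, and Lemma~\ref{lem:cw} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

Write $\Lambda=\log(1/\kappa)\ge\log2$.

\begin{proof}[Proof of part (a)]
Let $t=c_0\kappa/\sqrt\Lambda$. We have $\log(1/t)\le2\Lambda\log(e/c_0)$, so a small universal $c_0$ gives $t<e^{-20}$ and $172\,t\sqrt{\log(1/t)}\le\kappa/2$. For a small universal $c$, the assumption $\theta\le c\theta_*$ implies
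\begin{equation}\label{eq:thetahard}
\theta\le B/10,\qquad\theta\le\tfrac14L\sqrt{t/\delta}.
\end{equation}

\emph{The instance.} Take a graph with $d$ edges and no isolated vertices, where $d$ is large. Let $\mathrm{opt}\ge1/2$ be the largest fraction of its edges in a cut. Represent each vertex $a$ by $d^D\deg(a)$ spins, with $D$ from Lemma~\ref{lem:amplifier}. This uses $m'=2d^{D+1}$ spins $x'$. Let $z_a$ be the average of the spins of $a$. Orient the edges arbitrarily, and define a linear map $u:\RR^{m'}\to\RR^d$ by
\[
u(x')_{ab}=\frac{z_a-z_b}{2\sqrt d}.
\]
Then $|u(x')|^2\le\frac1{2d}\sum_a\deg(a)z_a^2\le|x'|^2/m'$. A configuration that encodes a maximum cut has $|u|^2=\mathrm{opt}$.

Let $\Gamma=\lceil(800/t)^2\rceil$, $m=\Gamma m'$ and $\eta=t/\sqrt\Gamma$. Sample $G$ and $v$ from Lemma~\ref{lem:amplifier}, and assume its conclusions hold. Let $K$ be the interaction matrix on $m+m'$ spins $(x,x')$ whose energy is
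\[
5x^\top Gx+m\eta\,\langle u(x'),v(x)\rangle .
\]
Its diagonal blocks are $10G$ and $0$, and its off-diagonal block has norm at most $\eta\sqrt{2\Gamma}=\sqrt2\,t$. Embed $K$ by Lemma~\ref{lem:screen} with $n=\lfloor tm/\delta\rfloor$. Then $\delta n\le tm$ and $s=(m+m')/n\le2\delta/t$. Take $\delta$ small in terms of $\kappa$, so that in particular $5s(\Gamma+1)\le1$. By~\eqref{eq:thetahard}, for $|S|\le\delta n$,
\[
\|J_{S,S}\|\le172\,t\sqrt{\log(1/t)}+\gamma\delta\le\tfrac34\kappa,
\qquad
\|J^\circ\|\le22+2\gamma\sqrt{\delta/t}\le23+L/2<L .
\]
So $J\in\cJ_n(\kappa,\delta,L)$, and $n$ is polynomial in $d$.

\emph{Reading off a cut.} By Lemma~\ref{lem:screen}, the marginal weight of $x'$ is $e^{mF(\eta u(x'))}$, up to a factor between $1$ and $e^{5s(m+m')}\le e^{m'}$. We have $m\eta\ge800m'$. Comparing with a maximum cut through Lemma~\ref{lem:amplifier}(ii) gives
\[
\PP\big(|u(x')|\le\sqrt{\mathrm{opt}}-0.01\big)\le2^{m'}e^{m'}e^{-m\eta/400+o(m)}\le e^{-(1-\log2-o(1))m'}.
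\]
Hence a sampler with error $1/4$ returns, with probability at least $2/3$, a configuration with $|u(x')|^2\ge0.97\,\mathrm{opt}$.

Give the vertices independent signs with means $z_a$. The edge $ab$ is cut with probability $(1-z_az_b)/2\ge(z_a-z_b)^2/4$. The method of conditional expectations therefore finds a cut of value at least $0.97\,\mathrm{opt}$. Since $0.97>16/17$ and the value of a cut can be checked, \cite{Has} gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of part (b)]
We may assume that $n$ is large. If $\theta\ge2\min\{L\sqrt B,B\}$, Glauber dynamics suffices by Theorem~\ref{thm:glauber}(b). Otherwise $\theta\ge CL\sqrt B\Lambda^{-1/4}$ and $\sqrt\Lambda>C^2/4$. In particular $\kappa$ is small when $C$ is large.

\emph{Removing the outliers.} Let $k=\lfloor\delta n/2\rfloor$ and $a=\theta/4$. Choose an integer $r$ with
\[
\frac1\kappa<\frac{4\sqrt\Lambda}{C^2\kappa}<r\le\frac{5\sqrt\Lambda}{C^2\kappa}.
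\]
At most $4L^2n/\theta^2\le rk$ sites have $\ell_j(\one)<2a$. For small $\delta$ we can enlarge this set to a set $A$ of size $rk$. Apply Lemma~\ref{lem:outliers} to $J^\circ_{A,A}$ with $\rho=2\kappa$ and $t=1/r$. For large $C$, fewer than $r$ eigenvalues exceed $10C_1/C^2\le1/8$ in modulus. Write the part of $J^\circ_{A,A}$ on these eigenvalues as $P^\top P-Q^\top Q$. Here $P,Q\in\RR^{r\times n}$ have norm at most $\sqrt L$, and their columns outside $A$ vanish. Put $J'=J^\circ-P^\top P+Q^\top Q$.

If $|U\setminus A|\le k$, then~\eqref{eq:blocks} gives $\|J'_{U,U}\|\le1/8+2\kappa\sqrt r+2\kappa\le1/4$ for large $C$. So $J'$ satisfies hypothesis (i) of Proposition~\ref{prop:freeze} with $g=1/2$ and $\alpha=\delta/3$. The local fields outside $A$ do not change when we replace $J$ by $J'$ or alter the field on $A$. Also $L^2/\theta^2$ and $|A|/n$ are both $O_\kappa(\delta)$, and $a=\Omega_\kappa(\delta^{-1/2})$. So~\eqref{eq:soft} gives (ii) with $\zeta$ of order $\delta^2$. For small $\delta$, we conclude that
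\begin{equation}\label{eq:tilts}
\gap(\nu_{J',\theta\one+h'})\ge1/4\qquad\text{for every $h'$ supported on $A$.}
\end{equation}
These measures have covariance at most $4\Id$. When $h'$ is polynomially bounded, Glauber dynamics samples them to any inverse polynomial accuracy in polynomial time.

\emph{Restoring the outliers.} We follow the idea of~\cite{KLR}: enumerate over the positive part and optimize over the negative part. For $p,q\in\RR^r$, let $\mu_{p,q}=\nu_{J',\,\theta\one+P^\top p-Q^\top q}$, and define
\[
w(p,q)=\EE_{\mu_{0,0}}e^{\langle p,Px\rangle-|p|^2/2-\langle q,Qx\rangle+|q|^2/2},
\qquad Z=\EE_{\mu_{0,0}}e^{|Px|^2/2-|Qx|^2/2}.
\]
Completing the squares gives
\begin{equation}\label{eq:reject}
Z\,\nu_{J,\theta\one}(x)=w(p,q)\,\mu_{p,q}(x)\,e^{|Px-p|^2/2-|Qx-q|^2/2}.
\end{equation}
By~\eqref{eq:tilts}, the Hessian of $\log w(p,\cdot)$ lies between $\Id$ and $(1+4L)\Id$. Its minimizer satisfies $q^*=\EE_{\mu_{p,q^*}}Qx$, so $|q^*|\le\sqrt{Ln}$. Summing~\eqref{eq:reject} over $x$ and applying Jensen's inequality gives $Z\ge w(p,q^*)e^{-2Lr}$. Let $\mathcal G$ be the set of integer vectors in $\RR^r$ with entries of modulus at most $\sqrt{Ln}+1$. It has polynomial size, and rounding $q^*$ shows that
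\begin{equation}\label{eq:wZ}
\min_{q\in\mathcal G}w(p,q)\le O_{L,r}(Z)\qquad\text{for all }p.
\end{equation}

Compute estimates $\hat w(p,q)$, for $p,q\in\mathcal G$, that all have relative error at most $\eps/10$ with probability at least $1-\eps/10$. To do so, move the field from $\theta\one$ to its target in polynomially many steps of $\ell^1$ length at most one. Each ratio of consecutive partition functions is then the mean of a variable in $[1/e,e]$ under a measure covered by~\eqref{eq:tilts}, and can be estimated by sampling.

Let $q(p)$ minimize $\hat w(p,\cdot)$. Draw $p\in\mathcal G$ with probability proportional to $\hat w(p,q(p))$, and draw $x\sim\mu_{p,q(p)}$. Reject unless $\lfloor Px\rfloor=p$ coordinatewise. In that case, accept with probability
\[
e^{|Px-p|^2/2-r/2-|Qx-q(p)|^2/2}\le1 .
\]
By~\eqref{eq:reject}, an accepted sample has law proportional to $(1\pm\eps/10)\,\nu_{J,\theta\one}(x)$. By~\eqref{eq:wZ}, the acceptance probability is $\Omega_{L,r}(1/|\mathcal G|)$. So polynomially many trials suffice, and the draws from $\mu_{p,q(p)}$ can be made by Glauber dynamics with total error at most $\eps/10$.
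\end{proof}

\section{Further Remarks and Open Questions}\label{sec:open}

As in~\cite{BER}, our hypothesis allows a nonzero diagonal, and the examples of Lemma~\ref{lem:cw} use it. Deleting the diagonal leaves the measure unchanged and at most doubles $\kappa$. So, for zero-diagonal matrices with $\kappa<1/2$ and $\delta L^2\to0$, Theorem~\ref{thm:glauber} places the critical field asymptotically between $L\sqrt{\kappa/\delta}$ and $L\sqrt{2\kappa/\delta}$. We have not determined the constant for this subclass. Proposition~\ref{prop:freeze} accepts any high-temperature criterion that is uniform in the field, so a criterion tailored to zero diagonals can be used in place of~\cite{EKZ}.

Three further questions remain. We do not treat the endpoint $\kappa=1/2$. When $\delta L^2$ has constant order, we locate the threshold for Glauber dynamics only within a factor of about $1.62$. Finally, Theorem~\ref{thm:comp} leaves a universal constant factor between hardness and tractability, and we do not know whether the computational threshold is sharp.

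\end{document}
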